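\documentclass[a4paper,12pt]{amsart}

\usepackage{natbib,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\ci{\!\perp\!}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[]{Meek's Conjecture for Chain Graphs with $\Theta(n \log n)$ Splits and Mergings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper, we give a sharp quantitative form of Meek's conjecture for chain graphs. \citet{Pena2011} proved that if a chain graph $H$ is an independence map of a chain graph $G$, then some sequence of edge additions, feasible splits and feasible mergings leads from $G$ to $H$. On $n$ nodes, his construction may use $n(n-1)$ splits and mergings. We prove that $n-1$ mergings and $O(n \log n)$ splits always suffice, and that both bounds are tight, even between directed acyclic graphs. More precisely, the worst case is $\Theta(n \log q)$ when $H$ is consistent with a chain of $q \geq 2$ blocks. Our sequence is a shortest one whenever $G$ and $H$ are Markov equivalent. In general, it is NP-hard to approximate the least number of splits and mergings within a factor $n^{1-\epsilon}$.
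\end{abstract}

\maketitle

\section{Preliminaries}\label{sec:preliminaries}

This section fixes the notation and states the known results on chain graphs that we rely on. We use the Lauritzen--Wermuth--Frydenberg interpretation, for which \citet{Lauritzen1996} is a general reference. Apart from some auxiliary ones, our graphs are over a set $V$ of $n$ nodes. Two nodes are joined by at most one edge, which is directed ($X \rightarrow Y$) or undirected ($X - Y$).

A path is a sequence of distinct nodes in which consecutive nodes are adjacent. It is descending if each of its edges is undirected or points forward. For $S \subseteq V$, the set $An_G(S)$ consists of $S$ and the nodes that have a descending path to $S$ in $G$. The sets $Pa_G(S)$ and $Ne_G(S)$ consist of the nodes $X \notin S$ such that $G$ has an edge $X \rightarrow Y$, respectively $X - Y$, with $Y \in S$. We call $S$ complete if every two of its nodes are joined by an undirected edge, and connected if they are joined by a path of undirected edges inside $S$. The components of $G$ are its maximal connected sets, and $c(G)$ is their number.

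A chain is an ordered partition $C_1, \ldots, C_q$ of $V$ into blocks. A node of $C_i$ is to the left of a node of $C_j$ if $i<j$. A graph is consistent with the chain if its undirected edges lie within blocks and its directed edges point from left to right. A graph that is consistent with some chain is a chain graph (CG). A CG without undirected edges is a directed acyclic graph (DAG).

The moral graph of a CG is obtained by joining every two parents of each component and then dropping all directions. For disjoint sets $X$, $Y$ and $Z$, we write $X \ci_G Y | Z$ if $Z$ meets every path between $X$ and $Y$ in the moral graph of the subgraph of $G$ induced by $An_G(X \cup Y \cup Z)$. This agrees with the criterion based on routes that is used by \citet{Pena2011}; see \citep{Studeny1998,StudenyandBouckaert1998}. The set of all such statements is $I(G)$. We say that $H$ is an independence map of $G$ if $I(H) \subseteq I(G)$, and that $G$ and $H$ are equivalent if $I(H)=I(G)$.

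Let a component $K$ of $G$ be partitioned into non-empty connected sets $K \setminus L$ and $L$. To split $L$ off $K$ is to direct towards $L$ all the edges between the two sets. The split is feasible if $Ne_G(L)$ is complete and each node of $Pa_G(L)$ is a parent of each node of $Ne_G(L)$. If $Ne_G(L)$ is complete, then $K \setminus L$ is automatically connected, since any passage through $L$ can be bypassed. Now let $L$ and $R$ be components such that $N=Pa_G(R) \cap L$ is non-empty. To merge $L$ and $R$ is to make all the edges between them undirected. The merging is feasible if $N$ is complete and each node of $Pa_G(R) \setminus L$ is a parent of each node of $N$. Thus, feasible splits and feasible mergings are inverse operations. We use two known facts.

\begin{description}
\item[Fact 1] Let $F$ and $H$ be CGs, with $H$ consistent with $C_1, \ldots, C_q$. Suppose that $X \ci_F Y | (C_1 \cup \ldots \cup C_i) \setminus \{X,Y\}$ whenever $X \in C_i$ and $Y \in C_1 \cup \ldots \cup C_i$ are distinct and non-adjacent in $H$. Then $I(H) \subseteq I(F)$. This holds because $I(F)$ is a graphoid \citep[Lemma 3.1]{StudenyandBouckaert1998}, and for graphoids the pairwise block-recursive Markov property implies the global one \citep[Theorem 3.34]{Lauritzen1996}.
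\item[Fact 2] A feasible split or merging turns a CG into an equivalent CG \citep[Lemma 5 and Corollary 9]{Studenyetal2009}.
\end{description}

A valid sequence from $G$ to $H$ is a sequence of CGs $G=F_0, \ldots, F_\ell=H$, each obtained from the previous one by adding one directed or undirected edge, by a feasible split, or by a feasible merging. None of these operations creates a separation, so
\[
I(H) \subseteq I(F_s) \subseteq I(G) \quad \text{for all } s.
\]
None of them removes an adjacency either, so all the valid sequences from $G$ to $H$ have the same number of edge additions. We therefore define the cost of a sequence as its number of splits and mergings, and write $\dist(G,H)$ for the least cost.

Finally, a union is an operation that turns two components into one, that is, a merging or the addition of an undirected edge between two components. A split increases the number of components by one. Hence, in every valid sequence from $G$ to $H$,
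\begin{equation}\label{eq:count}
\#\text{splits} = \#\text{unions} + c(H) - c(G).
\end{equation}

\section{Quantitative Form of Meek's Conjecture for Chain Graphs}\label{sec:upper}

\citet{Meek1997} conjectured that edge additions and covered edge reversals lead from a DAG $G$ to any DAG $H$ with $I(H) \subseteq I(G)$. \citet[Theorem 4]{Chickering2002} proved this with at most $r+2m$ operations, where $r$ edges have opposite directions in the two graphs and $m$ adjacencies of $H$ are missing from $G$. \citet{Pena2011} proved the counterpart for CGs: A valid sequence from $G$ to $H$ exists whenever $I(H) \subseteq I(G)$. The learning algorithm of \citet{Penaetal2014} rests on this theorem. The theorem does not bound the cost, and both constructions can have quadratic cost. For instance, let $G$ be a complete DAG and $H$ its reverse. Then $n(n-1)/2$ edge reversals are unavoidable. Pe\~na's construction merges and splits every pair of nodes, at cost $n(n-1)$.

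In this section, we show that cost $O(n \log n)$ is always achievable. We know of no earlier subquadratic bound. Our proof does not use the theorems of Chickering or Pe\~na. Section \ref{sec:lower} shows that the bound cannot be improved.

Fix a chain $\alpha=C_1, \ldots, C_q$, and put $P_0=\emptyset$ and $P_i = C_1 \cup \ldots \cup C_i$. For a CG $F$, let $M_i(F)$ be the moral graph of the subgraph of $F$ induced by $An_F(P_i)$. Note that $M_i(F)$ is a subgraph of $M_{i+1}(F)$. Given distinct nodes $X$ and $Y$, let $i$ be the least index with $X,Y \in P_i$. We say that $X$ and $Y$ are linked in $F$ if $M_i(F)$ has a path between them with no inner node in $P_i$. In particular, adjacent nodes are linked. Let $G_\alpha$ be the CG that is consistent with $\alpha$ and whose adjacent pairs are the pairs linked in $G$. We abbreviate $An_G(P_i)$ to $A_i$.

\begin{figure}[t]
\centering
\small
\begin{tabular}{rl}
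\hline
\\
& \underline{Complete($N$, $Q$, $F$)}\\
\\
1 & Add $X - Y$ to $F$ for all distinct non-adjacent $X, Y \in N$\\
2 & Add $X \rightarrow Y$ to $F$ for all non-adjacent $X \in Q$ and $Y \in N$\\
\\
& \underline{Sweep($G$, $\alpha$)}\\
\\
& /* The successive values of $F$ form a valid sequence from $G$ to $G_\alpha$ */\\
\\
1 & Set $F=G$ and $W=\emptyset$\\
2 & For $i=1$ to $q$ do\\
3 & \hspace{0.3cm} For each component $R$ of $G$ in $A_i \setminus A_{i-1}$, in topological order, do\\
4 & \hspace{0.7cm} Set $N=Pa_G(R) \cap W$\\
5 & \hspace{0.7cm} If $N \neq \emptyset$ then run Complete($N$, $Pa_G(R) \setminus W$, $F$), and\\
  & \hspace{1.1cm} merge the component of $F$ containing $N$ with $R$\\
6 & \hspace{0.7cm} Set $W=W \cup R$\\
7 & \hspace{0.3cm} For each maximal connected subset $L$ of $W \setminus C_i$ in $F$ do\\
8 & \hspace{0.7cm} Set $N=Ne_F(L)$\\
9 & \hspace{0.7cm} If $N \neq \emptyset$ then run Complete($N$, $Pa_F(L)$, $F$), and\\
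  & \hspace{1.1cm} split $L$ off its component in $F$\\
10 & \hspace{0.3cm} Set $W=W \setminus C_i$\\
\\
\hline
\\
\end{tabular}
\caption{Complete and Sweep.}\label{fig:sweep}
\end{figure}

Our algorithm, Sweep, appears in Figure \ref{fig:sweep}. It builds the blocks of $\alpha$ from left to right, and keeps the ancestors of the finished blocks in a single working block $W$. We call the $i$-th iteration of line 2 round $i$, and say that $R$ is absorbed in lines 4-6. Line 5 and lines 7-9 are the operations Fbmerge and Fbsplit of \citet{Pena2011}. What is new is the schedule. Pe\~na builds $\alpha$ from right to left and may move a node many times, whereas here each node enters $W$ once and leaves it once. The idea behind $W$, that conditioning moralizes the ancestors of the conditioning set, is familiar from evidence propagation \citep{Shachteretal1990} and from ancestral graphs \citep{RichardsonandSpirtes2002}.

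The analysis takes five lemmas. The first is a graphical restatement of \citep[Lemma 1]{Pena2011}, in the style of the description of fill-in by \citet{Roseetal1976}.

\begin{lem}\label{lem:links}
Let $F$ and $H$ be CGs, with $H$ consistent with $\alpha$. Then $I(H) \subseteq I(F)$ if and only if every two nodes that are linked in $F$ are adjacent in $H$.
\end{lem}

\begin{proof}
Let $X \in C_i$ and $Y \in P_i \setminus \{X\}$. By definition, $X \ci_F Y | P_i \setminus \{X,Y\}$ holds exactly when $X$ and $Y$ are not linked in $F$. Thus, sufficiency is Fact 1. For necessity, let $X$ and $Y$ be non-adjacent in $H$. The graph $M_i(H)$ has node set $P_i$, and its moralization edges lie within $P_{i-1}$. Hence $X \ci_H Y | P_i \setminus \{X,Y\}$. If $I(H) \subseteq I(F)$, then the same separation holds in $F$.
\end{proof}

\begin{lem}\label{lem:correct}
Sweep($G$, $\alpha$) produces a valid sequence from $G$ to $G_\alpha$.
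\end{lem}

\begin{proof}
We first show that the operations are valid. Let $R_1, R_2, \ldots$ be the components of $G$ that are yet to be absorbed, in order of absorption. We maintain the following invariant at the start of round $i$ and after each absorption in it: The absorbed nodes are those in $P_{i-1} \cup W$, the edges with an end in some $R_j$ are as in $G$, and $F$ is consistent with the chain
\begin{equation}\label{eq:chain}
C_1, \ldots, C_{i-1}, W, R_1, R_2, \ldots
\end{equation}
Empty blocks are ignored. The invariant holds initially.

Consider line 5. By the invariant, $R$ is a component of $F$ and $Pa_F(R)=Pa_G(R) \subseteq P_{i-1} \cup W$. The edges added by Complete are consistent with (\ref{eq:chain}), as are those already present. Afterwards, therefore, $N$ is complete and each node of $Pa_F(R) \setminus N$ is a parent of each node of $N$. The component containing $N$ lies in $W$, so it meets $Pa_F(R)$ exactly in $N$. Thus, the merging is feasible. After line 5, all the edges within $W \cup R$ are undirected, so line 6 restores the invariant.

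When line 7 is reached, $W = A_i \setminus P_{i-1} \supseteq C_i$. No edge joins two different sets $L$. Let $W'$ be the union of the sets $L$ treated so far. We claim that $F$ stays consistent with the chain obtained from (\ref{eq:chain}) by replacing $W$ with $W \setminus W', W'$. Indeed, if this holds when $L$ is considered, then $Pa_F(L) \subseteq P_{i-1}$ and $N \subseteq C_i$. So Complete preserves consistency and makes the split feasible. After line 9, all the edges between $C_i$ and $L$ point to $L$, so $L$ may be moved to $W'$. At the end of the loop $W \setminus W'=C_i$, and line 10 gives the invariant for round $i+1$. Consequently, the sequence is valid and its last graph is consistent with $\alpha$.

We next show that the ends of every edge of $F$ are linked in $G$. Call an edge late if it was added in line 9, and early otherwise. An early edge either comes from $G$ or joins two parents in $G$ of an absorbed component. Hence, an early edge that exists by the end of round $i$ and has both ends in $A_i$ is an edge of $M_i(G)$. The edges of $G$ join linked nodes, which leaves two cases.

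\begin{description}
\item[Case 1] The edge was added in line 5 of round $j$. One of its ends was then in $W$, and so outside $P_{j-1}$. Thus, the least $i$ such that $P_i$ contains both ends satisfies $i \geq j$. The edge is in $M_i(G)$, and its ends are linked.

\item[Case 2] The edge was added in line 9 of round $i$. Its ends are some $X \in P_i$ and $Y \in C_i$, and $F$ had a path from $X$ to $Y$ whose inner nodes form a non-empty subset of $L \subseteq A_i \setminus P_i$. All the late edges added so far lie within $P_i$. So the edges of this path are early, and the path is in $M_i(G)$. Thus, $X$ and $Y$ are linked.
\end{description}

The last graph $F$ is therefore a subgraph of $G_\alpha$. Since $I(F) \subseteq I(G)$, Lemma \ref{lem:links} gives $F=G_\alpha$.
\end{proof}

A single round may contain many splits. We bound their total by counting unions instead. The halving step in the next proof is a standard device for ordered graphs; see, for instance, \citep{PachandTardos2006}.

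\begin{lem}\label{lem:cost}
Let $h=\lceil \log_2(q+1) \rceil$. Sweep($G$, $\alpha$) performs at most $c(G)-1$ mergings and at most $(n+c(G))h + n - c(G)$ splits.
\end{lem}

\begin{proof}
There is at most one merging per absorbed component, and none for the first. By (\ref{eq:count}), it remains to show that there are at most $(n+c(G))h$ unions.

Line 9 performs no union, because $N$ lies in the component containing $L$. Suppose that the set $N$ in line 4 meets $r$ components of $F$. Then line 5 performs exactly $r$ unions. Choose one node of $N$ in each of these $r$ components, and call the chosen nodes the representatives for $R$. Let $\Gamma$ be the bipartite graph that has the components of $G$ on one side and $V$ on the other, and joins each component to its representatives. Then $\Gamma$ has $n+c(G)$ nodes, and as many edges as there are unions. Let $\tau(R)$ be the round in which $R$ is absorbed, and let $\tau(X)=i$ for $X \in C_i$. Every edge $RX$ of $\Gamma$ satisfies $\tau(R) \leq \tau(X)$.

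We claim that, for each $i$, the edges $RX$ with $\tau(R) \leq i \leq \tau(X)$ form a forest. Suppose that they contain a cycle
\[
R, X_1, R_1, X_2, \ldots, R_{s-1}, X_s, R,
\]
where $R$ is the component on the cycle that is absorbed last. Once $R_j$ has been absorbed, $X_j$ and $X_{j+1}$ are adjacent nodes of $W$. They are still in $W$ when $R$ is about to be absorbed, because their $\tau$-values are at least $i \geq \tau(R)$. At that moment, all the edges within $W$ are undirected. So the distinct representatives $X_1$ and $X_s$ for $R$ lie in one component of $F$, which is a contradiction.

For an interval $J$ of rounds, let $\Gamma_J$ be the subgraph of $\Gamma$ induced by the nodes whose $\tau$-value is in $J$, and let $v_J$ be their number. We show by induction on $g$ that $\Gamma_J$ has at most $g v_J$ edges if $|J|<2^g$. This is trivial if $J$ is empty. Otherwise, removing a median $i$ from $J$ leaves two intervals $J'$ and $J''$, each with fewer than $2^{g-1}$ elements. Every edge of $\Gamma_J$ is in $\Gamma_{J'}$, in $\Gamma_{J''}$, or in the forest for $i$. Thus, $\Gamma_J$ has at most $(g-1)(v_{J'}+v_{J''})+v_J \leq g v_J$ edges. Taking $J=\{1, \ldots, q\}$ and $g=h$ completes the proof.
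\end{proof}

Equivalent CGs are connected by feasible mergings and splits \citep{Studenyetal2009}. For equivalent DAGs, the least number of covered reversals was found by \citet{Chickering1995}. The next lemma does the same for splits and mergings. Given equivalent CGs $G$ and $H$, which have the same adjacencies by Lemma \ref{lem:links}, delete the directed edges common to both and drop the directions of the remaining edges. Call the resulting undirected graph $D$, and put $\kappa(G,H)=c(D)$.

\begin{lem}\label{lem:equivalent}
Let $G$ and $H$ be equivalent CGs, with $H$ consistent with $\alpha$, and let $\kappa=\kappa(G,H)$. Every valid sequence from $G$ to $H$ has at least $c(G)-\kappa$ mergings and $c(H)-\kappa$ splits. Sweep($G$, $\alpha$) ends in $H$ and attains both numbers.
\end{lem}

\begin{proof}
A valid sequence $F_0, \ldots, F_\ell$ from $G$ to $H$ adds no edge. By (\ref{eq:count}), it suffices to count the mergings. Let $D_s$ be the undirected graph formed by the edges that are undirected in at least one of $F_0, \ldots, F_s$. Then $c(D_0)=c(G)$. A split leaves $D_s$ unchanged, and a merging lowers $c(D_s)$ by at most one. Since no single operation reverses an edge, $D_\ell$ contains $D$. This proves the lower bound.

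By Lemma \ref{lem:links}, $G_\alpha$ is a subgraph of $H$. It has all the adjacencies of $G$, so $G_\alpha=H$. We claim that if $\rho$ is a descending path from $X$ to $Z$ in $G$ with no node to the left of $Z$, then $X$ and $Z$ are in one component of $D$. To prove it, assume that $X \neq Z$, and let $Y$ be the first node after $X$ on $\rho$ that is not to the right of $X$. The part of $\rho$ from $X$ to $Y$ shows that these nodes are linked in $G$, and hence adjacent in $H$. The edge $X \rightarrow Y$ is not in $H$, by the choice of $Y$. The edge $Y \rightarrow X$ is not in $G$, because $\rho$ is descending. So $X - Y$ is in $D$, and the claim follows by induction on the length of $\rho$.

Each component of $G$ lies within a component of $D$. Suppose that $R$ is merged in round $i$. Then $G$ has an edge $X \rightarrow Y$ with $X \in W$ and $Y \in R$. As $Y \in A_i \setminus A_{i-1}$, there is a descending path in $G$ from $Y$ to some $Z \in C_i$ that avoids $P_{i-1}$. The claim applies to this path, with or without $X$ prepended. So $R$ is in the same component of $D$ as the previously absorbed node $X$. Hence, within each component of $D$, the first absorption causes no merging. This leaves at most $c(G)-\kappa$ mergings.
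\end{proof}

Between two DAGs, the bound of Lemma \ref{lem:cost} can be achieved without leaving the class of Bayesian network models.

\begin{lem}\label{lem:dag}
Let $G$ be a DAG, and let the blocks of $\alpha$ be singletons. There is a valid sequence from $G$ to $G_\alpha$ that satisfies the bounds of Lemma \ref{lem:cost} and in which every graph is equivalent to a DAG.
\end{lem}

\begin{proof}
We modify Sweep by adding some edges sooner. Each added edge gets the type dictated by (\ref{eq:chain}). Given a linear order $\prec$ of $W$ and a node $X \in W$, put
\[
Pr(X)=Pa_F(X) \cup \{Y \in Ne_F(X) : Y \prec X\}.
\]
Call $\prec$ perfect if, for every $X \in W$, any two nodes of $Pr(X)$ are adjacent unless both are outside $W$. If $\prec$ is perfect, then $F$ is equivalent to a DAG. Indeed, we can visit the nodes of $W$ from last to first, and feasibly split off each one that still has a neighbor.

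In round $i$, call a pair of nodes admissible if it is not contained in $P_{i-1}$ and $M_i(G)$ has a path between the two nodes whose inner nodes are to the right of both. Admissible pairs are linked in $G$. Concatenating paths gives the following rule: If $\{X,Y\}$ and $\{X,Y'\}$ are admissible, $X$ is to the right of the distinct nodes $Y$ and $Y'$, and $\{Y,Y'\} \not\subseteq P_{i-1}$, then $\{Y,Y'\}$ is admissible. We add two conditions to the invariant in the proof of Lemma \ref{lem:correct}. First, the order $\alpha$ is perfect. Second, every edge within $P_{i-1} \cup W$ that has an end in $W$ is admissible.

Consider the absorption of $R=\{Z\}$. If $N=\emptyset$, then both conditions persist. Otherwise, we proceed in two steps.

\begin{description}
\item[Step 1] Define a graph $F'$ as follows. Apply Complete as in line 5. Then, for each $X \in W$ from right to left, join any two nodes of $Pr(X)$ that are not both outside $W$. The order $\alpha$ is perfect for $F'$. The edges added by Complete are in $M_i(G)$, and so admissible. The other new edges are admissible by the rule. Now pass from $F$ to $F'$ by adding the new edges in the order of their right ends. If $Pr(X)$ has grown at some point of this process, then all the edges of $F'$ to the left of $X$ are already present. So $\alpha$ is perfect throughout. Perform the merging and line 6. The edges between $Z$ and $Pa_G(Z)$ are admissible, and the order $\alpha$ with $Z$ moved to the end of $W$ is perfect.

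\item[Step 2] While the immediate predecessor $X$ of $Z$ in the current order is to the right of $Z$ in $\alpha$, interchange $X$ and $Z$ as follows. If they are not adjacent, then the interchange alters no set $Pr$. If they are adjacent, then $Pr(Z) \subseteq Pr(X) \cup \{X\}$ because the order is perfect. Join $Z$ to the nodes of $Pr(X) \setminus Pr(Z)$, one at a time. These edges are admissible by the rule. The order remains perfect, because only $Pr(Z)$ changes and it stays within $Pr(X) \cup \{X\}$. Once $Pr(Z) = Pr(X) \cup \{X\}$, the interchange gives a perfect order again. At the end of this step, $\alpha$ is perfect.
\end{description}

Next consider lines 7-9, with $C_i=\{Z\}$. Before any split, take a set $L$ with $Z \in Ne_F(L)$, a node $X \in Pa_F(L)$, and a shortest path from $X$ to $Z$ whose inner nodes are in $L$. If the path had inner nodes, then the two nodes next to the rightmost one would be adjacent, because $\alpha$ is perfect. This would give a shorter path. So $X$ and $Z$ are adjacent. Hence these lines add no edge, and they do not change $I(F)$. After line 10, the sets $Pr$ of the remaining nodes of $W$ are unchanged, and both conditions hold for the next round.

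Every graph in the sequence is thus equivalent to a DAG. The last one is consistent with $\alpha$ and joins only nodes linked in $G$, so it is $G_\alpha$ by Lemma \ref{lem:links}. Finally, each undirected edge beyond those of Complete arises between two neighbors of a common node. So an absorption in which $N$ meets $r$ components still performs $r$ unions, and the proof of Lemma \ref{lem:cost} applies unchanged.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:upper}
Let $G$ and $H$ be CGs over $n$ nodes such that $I(H) \subseteq I(G)$, and let $H$ be consistent with a chain of $q$ blocks. Then there is a valid sequence from $G$ to $H$ with at most $c(G)-1$ mergings and with cost less than
\[
n+2n\lceil \log_2(q+1) \rceil.
\]
Given the chain, the sequence can be computed in $O(n^3)$ time. Moreover:
\begin{itemize}
\item[(i)] If $G$ and $H$ are equivalent, then the sequence is a shortest one, and $\dist(G,H)=c(G)+c(H)-2\kappa(G,H)$.
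\item[(ii)] If $G$ and $H$ are DAGs, then the bounds for $q=n$ are also met by a valid sequence in which every graph is equivalent to a DAG.
\end{itemize}
\end{thm}

\begin{proof}
Let $\alpha$ be the chain. By Lemma \ref{lem:correct}, Sweep leads from $G$ to $G_\alpha$, which is a subgraph of $H$ by Lemma \ref{lem:links}. Add the remaining edges of $H$ one at a time. All the graphs so obtained are consistent with $\alpha$, so the whole sequence is valid. The bounds follow from Lemma \ref{lem:cost}. Statement (i) is Lemma \ref{lem:equivalent}. For (ii), let $\alpha$ be a topological order of $H$ and use Lemma \ref{lem:dag} in place of Sweep.

With adjacency matrices, each absorption takes $O(n^2)$ time, as does the computation of each $A_i$. Lines 7-9 take $O(n^2|C_i|)$ time in round $i$. The total is $O(n^3)$.
\end{proof}

\section{Optimality of the Bounds}\label{sec:lower}

For a complete DAG and its reverse, $\kappa=1$. By Lemma \ref{lem:equivalent}, Sweep then has cost $2n-2$, and no valid sequence has fewer than $n-1$ mergings. So the bound on mergings in Theorem \ref{thm:upper} is attained. In this section, we show that the logarithmic factor is also necessary, whatever the algorithm. We construct a pair of DAGs for which every component of every intermediate CG is confined to a tree. A dimension count then shows that there are at least as many unions as reversed edges.

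The first lemma supplies the trees. It uses a covering graph defined by random edge labels \citep{GrossandTucker1987,AmitandLinial2002}.

\begin{lem}\label{lem:forests}
Let $k \geq 1$ and $m \geq 4k$ be integers. There is an undirected graph $B$ with $k2^{k+m-1}$ edges whose nodes are partitioned into classes $\mathcal{X}_u$ and $\mathcal{Y}_u$, $0 \leq u < 2^k$, of size $2^m$ each, such that every edge joins some $\mathcal{Y}_u$ to some $\mathcal{X}_w$ with $u<w$, and the following holds. For an integer $t$, let $B_t$ be the spanning subgraph formed by the edges with $u \leq t < w$. Then:
\begin{itemize}
\item[(i)] Each $B_t$ is a forest, and none of its trees has two nodes of one class.
\item[(ii)] If two nodes are joined by a path in $B_s$ and by a path in $B_t$, then these paths coincide.
\end{itemize}
\end{lem}

\begin{proof}
Let $\bar{B}$ have nodes $x_u$ and $y_u$ for $0 \leq u < 2^k$. For each $0 \leq r<k$ such that the binary digit of $u$ of weight $2^r$ is zero, join $y_u$ to $x_{u+2^r}$ by an edge of rank $r$. There are $k2^{k-1}$ edges, and the edges at any node have distinct ranks. Let $\bar{B}_t$ consist of the edges $y_u x_w$ with $u \leq t<w$.

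Suppose that $\bar{B}_t$ has a cycle, and let $y_u x_w$ be an edge of largest rank $r$ on it. The two neighboring edges $y_u x_{w'}$ and $y_{u'} x_w$ of the cycle have smaller ranks. So $w'$ agrees with $u$, and $u'$ agrees with $w$, in all the digits of weight at least $2^r$. Then $w'<u'$, which contradicts $u' \leq t<w'$. Hence $\bar{B}_t$ is a forest.

Give the edges $e$ of $\bar{B}$ independent uniform labels $\phi(e) \in \mathbb{F}_2^m$. Two different paths with the same ends have different edge sets, so their label sums agree with probability $2^{-m}$. The number of such pairs in which each path lies in some $\bar{B}_t$ is at most
\[
\binom{2^{k+1}}{2}\binom{2^k}{2} < 2^{4k} \leq 2^m.
\]
We may therefore fix $\phi$ so that the label sums differ for all these pairs.

Put $\mathcal{X}_u=\{x_u\} \times \mathbb{F}_2^m$ and $\mathcal{Y}_u=\{y_u\} \times \mathbb{F}_2^m$. For each edge $e=y_u x_w$ and each $g \in \mathbb{F}_2^m$, let $B$ join $(y_u,g)$ to $(x_w,g+\phi(e))$. Distinct edges at a node of $B$ project to distinct edges of $\bar{B}$. So a path or cycle of $B_t$ projects to a walk in the forest $\bar{B}_t$ that never backtracks, that is, to a path. This proves (i). If two paths as in (ii) join $(z,g)$ to $(z',g')$, then their projections have the same ends and the same label sum $g+g'$. Hence the projections coincide. A path is determined by its projection and its first node, which proves (ii).
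\end{proof}

\begin{lem}\label{lem:hard}
Let $k \geq 1$, $m \geq 4k$ and $n \geq 2^{k+m+2}$. There are DAGs $G$ and $H$ over $n$ nodes such that $I(H) \subseteq I(G)$, $H$ is consistent with a chain of $2^{k+1}+1$ blocks, and every valid sequence from $G$ to $H$ has at least $k2^{k+m-1}$ splits.
\end{lem}

\begin{proof}
Take $B$ from Lemma \ref{lem:forests}, and put $\mathcal{X}=\bigcup_u \mathcal{X}_u$ and $\mathcal{Y}=\bigcup_u \mathcal{Y}_u$. To obtain $G$, direct every edge of $B$ from $\mathcal{X}$ to $\mathcal{Y}$. Give each $X \in \mathcal{X}$ a new child $X^*$ and each $Y \in \mathcal{Y}$ a new parent $Y^*$. Then add isolated nodes until there are $n$ nodes. Let $C_1$ be the set of nodes not in $B$, let
\[
\alpha = C_1, \mathcal{X}_0, \mathcal{Y}_0, \mathcal{X}_1, \mathcal{Y}_1, \ldots, \mathcal{X}_{2^k-1}, \mathcal{Y}_{2^k-1},
\]
and let $H=G_\alpha$. By Lemma \ref{lem:links}, $I(H) \subseteq I(G)$. The rest of the proof has three steps.

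\begin{description}
\item[Step 1] We examine the pairs that are linked in $G$. For $i \geq 1$, we have $A_i=P_i \cup \mathcal{X}$. The graph $M_i(G)$ consists of the edges $X - X^*$ for $X \in \mathcal{X}$, together with a complete graph on $\{Y\} \cup Pa_G(Y)$ for each $Y \in \mathcal{Y} \cap P_i$. In particular, no two nodes of $C_1$ are linked.

Let $i>1$. Put $t(i)=u-1$ if $C_i=\mathcal{X}_u$, and $t(i)=u$ if $C_i=\mathcal{Y}_u$. The edges of $B$ between $\mathcal{Y} \cap P_i$ and $\mathcal{X} \setminus P_{i-1}$ are exactly those of $B_{t(i)}$. So two nodes outside $P_{i-1}$ that are adjacent in $M_i(G)$ are adjacent or have a common neighbor in $B_{t(i)}$. Therefore:
\begin{itemize}
\item[($\ast$)] The ends of any path of $M_i(G)$ that avoids $P_{i-1}$ lie in one tree of $B_{t(i)}$.
\end{itemize}
By ($\ast$) and Lemma \ref{lem:forests}(i), no two nodes of $C_i$ are linked. Thus, $H$ is a DAG.

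\item[Step 2] Let $F$ be any graph in a valid sequence from $G$ to $H$, and let $K$ be a component of $F$. We show that the nodes of $B$ in $K$ lie in one tree of some $B_t$. We may assume that there are at least two such nodes. Note that $F$ has all the adjacencies of $G$. Also, $I(H) \subseteq I(F)$, so nodes linked in $F$ are linked in $G$ by Lemma \ref{lem:links}. Let $C_i$ be the leftmost block that meets $K$. Then $K \subseteq An_F(P_i)$.

Suppose that $i=1$, and let $S$ and $T$ be distinct nodes of $B$ in $K$. Then $S^*$ and $T^*$ are distinct nodes of $C_1$ that are joined by a path in $M_1(F)$. A shortest path of $M_1(F)$ between distinct nodes of $C_1$ has no inner node in $C_1$. Its ends are linked in $F$ and thus in $G$, contrary to Step 1.

So $i>1$. The set $K \cap C_i$ consists of a single node $Z$, since otherwise a shortest path within $K$ between distinct nodes of $C_i$ would link them. Let $S \in K \setminus \{Z\}$, so that $S \notin P_i$. The edge between $S^*$ and $S$, followed by a path within $K$ from $S$ to $Z$, links $S^*$ and $Z$ in $F$. Hence $M_i(G)$ has a path from $S^*$ to $Z$ with no inner node in $P_i$. If $S$ were in $\mathcal{Y}$, then $S^*$ would be isolated in $M_i(G)$. So $S \in \mathcal{X}$, and the second node of the path is $S$. Applying ($\ast$) to the rest of the path shows that $S$ is in the tree of $B_{t(i)}$ that contains $Z$.

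\item[Step 3] Let $E$ be the edge set of $B$. For nodes $S$ and $T$ in a common tree of some $B_t$, let $\pi(S,T) \in \mathbb{F}_2^E$ be the indicator vector of the path between them in that tree, with $\pi(S,S)=0$. By Lemma \ref{lem:forests}(ii), this vector does not depend on $t$.

Let $F_0, \ldots, F_\ell$ be a valid sequence from $G$ to $H$. Let $U_s$ be the span of the vectors $\pi(S,T)$ such that $S$ and $T$ are nodes of $B$ that share a component in at least one of $F_0, \ldots, F_s$. These vectors are defined by Step 2. Since $G$ is a DAG, $U_0=\{0\}$. The space $U_s$ can grow only through a union of components $K$ and $K'$ that both contain nodes of $B$, say $S_0 \in K$ and $T_0 \in K'$. By Step 2, the nodes of $B$ in $K \cup K'$ lie in a single tree. So, for all such nodes $S \in K$ and $T \in K'$,
\[
\pi(S,T)=\pi(S,S_0)+\pi(S_0,T_0)+\pi(T_0,T).
\]
The first and last terms on the right are already in $U_s$. Thus, a union raises the dimension by at most one.

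Each edge of $B$ appears as $X \rightarrow Y$ in $G$ and as $Y \rightarrow X$ in $H$. It is therefore undirected in some $F_s$, and its unit vector $\pi(X,Y)$ belongs to $U_\ell$. Hence $U_\ell=\mathbb{F}_2^E$, and there are at least $|E|=k2^{k+m-1}$ unions. Since $c(G)=c(H)=n$, there are equally many splits by (\ref{eq:count}). \qedhere
\end{description}
\end{proof}

\begin{thm}\label{thm:lower}
For all $n \geq q \geq 2$, there are DAGs $G$ and $H$ over $n$ nodes such that $I(H) \subseteq I(G)$, $H$ is consistent with a chain of at most $q$ blocks, and every valid sequence from $G$ to $H$ has at least $(n \log_2 q)/192$ splits. Consequently, the largest value of $\dist(G,H)$ over CGs with $I(H) \subseteq I(G)$ is $\Theta(n \log q)$ under this restriction on $H$, and $\Theta(n \log n)$ without it.
\end{thm}

\begin{proof}
If $q<128$, then let $G$ consist of $\lfloor n/2 \rfloor$ disjoint directed edges, and let $H$ be its reverse. By Lemma \ref{lem:equivalent}, at least $\lfloor n/2 \rfloor \geq n/3$ splits are needed, which is enough.

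If $q \geq 128$, then put $k=\lfloor (\log_2 q-2)/5 \rfloor \geq 1$ and $m=\lfloor \log_2 n \rfloor -k-2$. Since $2^{5k+2} \leq q \leq n$, we have $m \geq 4k$ and $2^{k+1}+1 \leq q$. Also, $n/2 < 2^{k+m+2} \leq n$. So Lemma \ref{lem:hard} gives a pair that needs more than $kn/16$ splits. It remains to note that $\log_2 q < 5k+7 \leq 12k$. The last statement follows from Theorem \ref{thm:upper}.
\end{proof}

Thus, Sweep is optimal up to a constant factor in the worst case, and exactly optimal for equivalent CGs. Our last theorem shows that, unless P$=$NP, no polynomial-time algorithm is close to optimal on every pair.

\begin{thm}\label{thm:np}
Given CGs $G$ and $H$ with $I(H) \subseteq I(G)$, it is NP-hard to decide whether $\dist(G,H) \leq 3$. For every fixed $0<\epsilon<1$, it is NP-hard to approximate $\dist(G,H)$ within a factor $n^{1-\epsilon}$.
\end{thm}

\begin{proof}
Let $\Lambda$ be an undirected graph over $X_1, \ldots, X_r$. Let $\theta$ be the least number of complete sets that cover its nodes, which is the chromatic number of its complement. Take new nodes $Y_1, \ldots, Y_r$. Let $G$ consist of the edges $X_j \rightarrow Y_j$. Let $H$ consist of the edges of $\Lambda$, the edges $X_j - Y_j$, and all the edges $Y_j - Y_{j'}$ with $j \neq j'$.

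Partition the nodes of $\Lambda$ into $\theta$ complete sets. For each of these sets $Q$, add all the undirected edges within $Q$ and within $Q'=\{Y_j : X_j \in Q\}$, and then merge $Q$ and $Q'$. The merging is feasible, because the parent set of $Q'$ is the complete set $Q$. Finally, add the remaining edges of $H$. This is a valid sequence, so $I(H) \subseteq I(G)$ and $\dist(G,H) \leq \theta$.

Conversely, in any valid sequence, each edge $X_j \rightarrow Y_j$ is made undirected by some merging. The nodes $X_j$ whose edges are made undirected by the same merging are pairwise adjacent at that moment, by feasibility. They are then adjacent in $H$, and so form a complete set of $\Lambda$. Hence there are at least $\theta$ mergings, and $\dist(G,H)=\theta$.

Deciding 3-colorability is NP-hard \citep{Gareyetal1976}. So is approximating the chromatic number of a graph with $r$ nodes within a factor $r^{1-\delta}$, for every fixed $\delta>0$ \citep{Zuckerman2007}. Since $n=2r$, the theorem follows by taking $\delta=\epsilon/2$.
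\end{proof}

\end{document}
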